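# Approximation of polynomials by two products of linear forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a real $d$-homogeneous polynomial in any number of variables, and let $\|p\|$ be its Bombieri norm. It is known that, on the unit sphere, $p$ is within $\varepsilon\|p\|$ of a sum of fewer than $\varepsilon^{-2}$ products of linear forms. We show that *two* products suffice as soon as $d\ge d_\varepsilon$, where $d_\varepsilon$ depends only on $\varepsilon$. The number two is best possible. If powers are used instead of products, then for large $d$ exactly $\lceil\varepsilon^{-2}\rceil-1$ terms are needed in the worst case.

The main tool is a theorem stating that a weighted product of real linear forms can be made to attain its maximum on the sphere at each of finitely many prescribed points.

## 1. Introduction

All polynomials and linear forms below are real. By the *rank* of a $d$-homogeneous polynomial we mean the least number of products of $d$ linear forms with that polynomial as their sum (this is also called the Chow rank). Admitting only scalar multiples of $d$-th powers gives the *Waring rank*. Schrijver [5] remarked that for his approximation theorems, in which $d$ is fixed, the choice between these notions is immaterial. We ask what happens when the degree grows: do products approximate better than powers?

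For a $d$-homogeneous $p=\sum_\alpha p_\alpha x^\alpha$, the *Bombieri norm* and the *operator norm* are

$$\|p\|:=\Big(\sum_\alpha \tbinom{d}{\alpha}^{-1}p_\alpha^2\Big)^{1/2},\qquad \|p\|_{\rm o}:=\max_{\|x\|=1}|p(x)|.$$

Let $k(d,\varepsilon)$ be the least $k$ such that each $d$-homogeneous $p$, in any number of variables, has a $d$-homogeneous $q$ of rank at most $k$ with $\|p-q\|_{\rm o}\le\varepsilon\|p\|$. Define $k_{\rm W}(d,\varepsilon)$ in the same way for the Waring rank.

The following is due to Fernandez de la Vega, Kannan, Karpinski, and Vempala [2] (see also Lovász and Szegedy [4], and Ergür, Rebollo Bueno, and Valettas [1, Theorem 3.1]):

> (1) if $\|p\|=1$, there exist $s<\varepsilon^{-2}$, unit vectors $a_1,\dots,a_s$, and $c_1,\dots,c_s\in[-1,1]$ with $\|p-\sum_i c_i(a_i\cdot x)^d\|_{\rm o}\le\varepsilon$.

Indeed, if the current remainder $p'$ satisfies $|p'(a)|>\varepsilon$ for a unit vector $a$, then subtracting $p'(a)(a\cdot x)^d$ lowers $\|p'\|^2$ by $p'(a)^2>\varepsilon^2$. So $k(d,\varepsilon)\le k_{\rm W}(d,\varepsilon)\le\lceil\varepsilon^{-2}\rceil-1$. We know of no better earlier bound for $k(d,\varepsilon)$ at large $d$.

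In this paper we show:

> (2) if $0<\varepsilon\le\frac16$ and $d$ is large enough, then $k(d,\varepsilon)=2$, whereas $k_{\rm W}(d,\varepsilon)=\lceil\varepsilon^{-2}\rceil-1$.

The proof uses compactness and gives no explicit value for 'large enough'. The degree must be at least of order $\varepsilon^{-2}$.

The closest earlier result is that of Kumar [3], which builds on Shpilka [6]: over $\mathbb C$, each homogeneous polynomial is a limit of sums of two products of *affine* functions. There the number of factors is the degree times the Waring rank. With only $d$ homogeneous factors no such statement holds. For $d\ge2$, the gradient of a polynomial of rank $k$ vanishes on a subspace of codimension at most $2k$, and this property passes to limits. So $x_1^d+\dots+x_n^d$ is not a limit of polynomials of rank less than $n/2$.

We use a real version of Kumar's construction (Lemma 1), but only on a small fraction of the $d$ factors. The other factors come from Theorem 1.

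## 2. Products with prescribed maxima

The mean of $\log|u\cdot x|$ over a standard Gaussian vector $u$ is $\log\|x\|$ plus a constant. We need a finite, one-sided version of this familiar identity.

**Theorem 1.** *Let $B$ be a finite nonempty set of unit vectors in $\mathbb R^n$. Then there exist $u_1,\dots,u_M\in\mathbb R^n$ and $w_1,\dots,w_M>0$ with sum $1$ such that*

$$\prod_{r=1}^M|u_r\cdot x|^{w_r}\le\|x\|\quad\text{for all }x\in\mathbb R^n,$$

*with equality for each $x\in B$.*

**Proof.** We can assume that $n\ge2$ and that no two vectors in $B$ are parallel. Call $u\in\mathbb R^n$ *admissible* if $u\cdot b\ne0$ for all $b\in B$. For such $u$ define

$$\lambda_u(x):=\log\frac{|u\cdot x|}{\|x\|}\in[-\infty,\infty)\qquad(x\neq0).$$

Let $C$ be the convex cone generated by these functions. It suffices to find a nonempty positive combination $f$ of them with $f\le0$ everywhere and $f=0$ on $B$.

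All functions of $x$ considered here are invariant under multiplying $x$ by a nonzero scalar. When we write $b+y$, we mean that $b\in B$ and $y\perp b$. For $\rho>0$, let $S_\rho$ be the compact set of unit vectors that are not parallel to any $b+y$ with $\|y\|<\rho$. If $f$ is differentiable at the points of $B$, put

$$J(f):=(f(b),\nabla f(b))_{b\in B}\in E:=\prod_{b\in B}(\mathbb R\times b^\perp).$$

**Claim 1.** *There exist $c>0$ and $0<\rho_0\le1$ such that for each $\xi\in E$ there is a $\theta_\xi\in C$ with the following properties: $J(\theta_\xi)=\xi$; $\theta_\xi\le c\|\xi\|$ everywhere; and the first and second derivatives of $y\mapsto\theta_\xi(b+y)$ have norm at most $c\|\xi\|$ for $\|y\|\le\rho_0$.*

We first show that $J(C)=E$. Otherwise the convex cone $J(C)$ lies in a closed halfspace. Then there are $\alpha_b\in\mathbb R$ and $y_b\perp b$, not all zero, with

$$\sum_{b\in B}\Big(\alpha_b\log|u\cdot b|+\frac{u\cdot y_b}{u\cdot b}\Big)\ge0\quad\text{for all admissible }u.$$

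Fix $b$. Choose $u_0\perp b$ that is not orthogonal to any other vector in $B$, nor to $y_b$ if $y_b\ne0$. Take $u=u_0+sb$ and let $s\to0$ from either side. This shows first that $y_b=0$, and then that $\alpha_b\le0$. Scaling $u$ shows that $\sum_b\alpha_b=0$. So all $\alpha_b$ and $y_b$ vanish, a contradiction.

Now choose a preimage in $C$ of each vector of a basis of $E$, and of its negative. These finitely many functions are bounded from above, and are smooth near $B$. Their nonnegative combinations give Claim 1.

By decreasing $\rho_0$, we can assume that no $b+y$ with $\|y\|\le\rho_0$ is parallel to another vector in $B$.

**Claim 2.** *There is a probability measure $\mu$ on the admissible vectors, for which $\log\|u\|$ and all $\|u\|^2/(u\cdot b)^2$ are integrable, such that $\psi:=\int\lambda_u\,d\mu(u)$ satisfies $J(\psi)=0$, and $\psi(x)<0$ whenever $x$ is not parallel to a vector in $B$.*

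Let $\sigma>0$ be small and $\kappa:=\sigma^{-2}-1$. Constants in $O(\cdot)$ will be independent of $\sigma$. Let $\nu$ be the measure with density

$$\frac2\sigma\prod_{b\in B}\big(1-e^{-\kappa(u\cdot b)^2/2}\big)$$

with respect to the standard Gaussian measure. This density is bounded and vanishes quadratically on each $b^\perp$, so $\nu$ has the required integrability. For $A\subseteq B$ put

$$Q_A:=\Big(I+\kappa\sum_{b\in A}bb^{\sf T}\Big)^{-1},\qquad g_A(x):=\log\frac{x^{\sf T}Q_Ax}{\|x\|^2}.$$

Expanding the product writes $\nu$ as a signed combination of centred Gaussian probability measures with covariance matrices $Q_A$. The coefficients are $\frac2\sigma(-1)^{|A|}\sqrt{\det Q_A}$. Under the measure with covariance $Q_A$, the mean of $\lambda_u$ is $\frac12g_A$ plus a constant. Since $g_\emptyset=0$ and $\det Q_{\{b\}}=\sigma^2$, the function $\int\lambda_u\,d\nu$ differs by a constant from

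$$\phi:=2\log\sigma-\sum_{b\in B}g_{\{b\}}+R,\qquad\text{where } R:=\sum_{|A|\ge2}(-1)^{|A|}\frac{\sqrt{\det Q_A}}{\sigma}\,g_A. \tag{3}$$

If $|A|\ge2$, then $A$ contains two nonparallel vectors, so $\sqrt{\det Q_A}=O(\sigma^2)$. Moreover, $\sigma^2|B|^{-1}I\preceq Q_A\preceq I$, and hence $\|Q_Ax\|^2\le x^{\sf T}Q_Ax$. So for $\|x\|\ge1$, the function $g_A$, its gradient, and its Hessian are $O(\log\frac1\sigma)$, $O(\sigma^{-1})$, and $O(\sigma^{-2})$, respectively. Therefore $R$ and its gradient are $O(1)$, and its Hessian is $O(\sigma^{-1})$.

Next, $Q_{\{b\}}=I-(1-\sigma^2)bb^{\sf T}$, so

$$g_{\{b\}}(b+y)=\log(\sigma^2+\|y\|^2)-\log(1+\|y\|^2).$$

On any fixed compact set avoiding $\mathbb Rb$, the function $g_{\{b\}}$ and its first two derivatives are $O(1)$. It follows that for $\|y\|\le\rho_0$,

$$\phi(b+y)=-\log(1+\|y\|^2/\sigma^2)+r_b(y),$$

where $r_b$ and its gradient are $O(1)$ and its Hessian is $O(\sigma^{-1})$. In particular, $J(\phi)=O(1)$.

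Put $\psi_0:=\phi+\theta_{-J(\phi)}$. Then $J(\psi_0)=0$. By Claim 1 and Taylor's formula, there is a $c_1>0$, independent of $\sigma$, such that

$$\psi_0(b+y)\le-\log(1+\|y\|^2/\sigma^2)+c_1\min\{\|y\|,\|y\|^2/\sigma\}\qquad(\|y\|\le\rho_0).$$

Let $\rho:=\min\{\rho_0,1/(2c_1)\}$ and take $\sigma<\rho$. We distinguish three regions.

- If $0<\|y\|\le\sigma$, then $\psi_0(b+y)\le-\|y\|^2/(2\sigma^2)+c_1\|y\|^2/\sigma<0$.
- If $\sigma\le\|y\|\le\rho$, then $\psi_0(b+y)\le-\log2+\frac12<0$.
- On $S_\rho$, (3) and Claim 1 give $\psi_0\le2\log\sigma+O(1)$, which is negative for $\sigma$ small enough.

Up to an additive constant, $\psi_0$ is the integral of $\lambda_u$ against the sum of $\nu$ and a finitely supported nonnegative measure on the admissible vectors. Normalize this sum to a probability measure. As $\lambda_{su}=\lambda_u+\log s$ for $s>0$, the additive constant can be absorbed by scaling the vectors $u$. This proves Claim 2.

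It remains to make the support of $\mu$ finite. Write $v=v_b(u):=u/(u\cdot b)$, so that $\nabla\lambda_u(b)=v-b$. We have $\log|1+s|\le s$ if $|s|\le1$, and $\log|1+s|\le s+\frac12s^2$ for all $s$. Hence

$$\lambda_u(b+y)\le\lambda_u(b)+v\cdot y+\tfrac12\|y\|^2\|v\|^2\,\mathbf 1_{\|v\|\|y\|>1}-\tfrac12\log(1+\|y\|^2). \tag{4}$$

Integrating (4) gives $\psi(b+y)\le\psi(b)+\int v\cdot y\,d\mu+O(\|y\|^2)$. As $\psi$ is differentiable at $b$, this forces $\nabla\psi(b)=\int(v-b)\,d\mu$. So $\int J(\lambda_u)\,d\mu=J(\psi)=0$.

Choose a new $\rho\in(0,\rho_0]$ such that

$$\int\|v_b\|^2\,\mathbf 1_{\|v_b\|>1/\rho}\,d\mu<\tfrac14\quad\text{for each }b\in B. \tag{5}$$

For $s>0$ and unit vectors $x$, put $\lambda_{u,s}(x):=\log(|u\cdot x|+s\|u\|)$. This function is at least $\lambda_u(x)$, and is $s^{-1}$-Lipschitz in $x$. As $s\downarrow0$, the continuous functions $\int\lambda_{u,s}\,d\mu$ decrease to $\psi$, which is negative on $S_\rho$. By compactness there exist $s,\beta>0$ with $\int\lambda_{u,s}\,d\mu\le-2\beta$ on $S_\rho$.

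Let $u_1,u_2,\dots$ be independent samples from $\mu$, and put $f_M:=\frac1M\sum_{r\le M}\lambda_{u_r}$. By the law of large numbers, almost surely:

- $J(f_M)\to0$;
- for large $M$, (5) holds with $\mu$ replaced by the empirical measure of $u_1,\dots,u_M$;
- for large $M$, $f_M\le-\beta$ on $S_\rho$ (apply the law to $\lambda_{u,s}(x)$ for $x$ in a finite $\frac14\beta s$-net of $S_\rho$).

Fix such a sequence. Since $\log(1+\|y\|^2)\ge\frac12\|y\|^2$ for $\|y\|\le1$, averaging (4) gives

$$f_M(b+y)\le f_M(b)+\nabla f_M(b)\cdot y-\tfrac18\|y\|^2\qquad(\|y\|\le\rho).$$

Let $f:=f_M+\theta_{-J(f_M)}$, so that $J(f)=0$. By Claim 1, as $M\to\infty$ we have $f(b+y)\le(-\frac18+o(1))\|y\|^2$ for $\|y\|\le\rho$, and $f\le-\beta+o(1)$ on $S_\rho$. So for large $M$, $f$ is as required. ∎

## 3. Approximation by polynomials of rank 2

We start with the algebraic ingredient. Limits are taken among polynomials of a fixed degree in a fixed number of variables.

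**Lemma 1.** *Let $j\ge t\ge1$ and $K:=(t+1)\binom{n+t-1}{t}$. Let $m_1,\dots,m_s$ be linear forms and $H_1,\dots,H_s$ be $t$-homogeneous polynomials on $\mathbb R^n$. Let $L$ be a product of linear forms in which some factor $\ell$ occurs at least $sKj$ times. Then $L\sum_i m_i^{j-t}H_i$ is a limit of polynomials of rank at most $2$.*

**Proof.** Each $H_i$ is a linear combination of $\binom{n+t-1}{t}$ powers $z^t$ of linear forms $z$. Up to a nonzero constant, $m^{j-t}z^t$ is the $t$-th derivative of $(m+\tau z)^j$ at $\tau=0$. So it is a limit of linear combinations of $t+1$ $j$-th powers. Hence $\sum_im_i^{j-t}H_i$ is a limit of polynomials $\sum_{i=1}^Nc_iz_i^j$, where $N:=sK$ and the $z_i$ are linear forms. It therefore suffices to show that $\ell^{(N-1)j}\sum_ic_iz_i^j$ is a limit of polynomials of rank at most $2$.

Fix $\tau>0$ and put $T_i:=\prod_{r=1}^j(\ell-r\tau z_i)$. The polynomial $\prod_{r=1}^j(X-r\tau)$ has $j$ distinct real roots, and this remains true after adding a small constant. So for small $\omega\neq0$, each $T_i+\omega c_iz_i^j$ is a product of real linear forms. Then

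$$\frac1\omega\Big(\prod_{i=1}^N(T_i+\omega c_iz_i^j)-\prod_{i=1}^NT_i\Big)$$

has rank at most $2$. As $\omega\to0$ it tends to $\sum_ic_iz_i^j\prod_{i'\ne i}T_{i'}$. As $\tau\to0$, the latter tends to $\ell^{(N-1)j}\sum_ic_iz_i^j$. ∎

We also use the following classical fact:

> (6) if $Q$ is a positive definite quadratic form on $\mathbb R^n$, then the functions $he^{-Q}$, with $h$ a polynomial, are uniformly dense among the continuous functions vanishing at infinity.

(If a finite signed measure $\mu$ annihilates these functions, then the Fourier transform of $e^{-Q}\mu$ is entire and has all derivatives zero at the origin. So $\mu=0$.)

**Theorem 2.** *For each $\varepsilon>0$ there exists $d_\varepsilon$ such that for each $d\ge d_\varepsilon$ and each $d$-homogeneous polynomial $p$, in any number of variables, there exists a $d$-homogeneous $q$ of rank at most $2$ with $\|p-q\|_{\rm o}\le\varepsilon\|p\|$.*

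**Proof.** Suppose that the statement fails for some $\varepsilon$ and infinitely many $d$. Let $n:=\lceil4\varepsilon^{-2}\rceil$. Apply (1), with $\varepsilon/2$, to counterexamples of Bombieri norm $1$. For each of these $d$ we obtain a polynomial

$$p_d=\sum_{i=1}^nc_i(a_i\cdot x)^d,\qquad |c_i|\le1,\quad\|a_i\|=1,$$

such that $\|p_d-q\|_{\rm o}\ge\varepsilon/2$ for each $q$ of rank at most $2$. Here the $c_i$ and $a_i$ depend on $d$.

We can assume that $a_i\in\mathbb R^n$. Indeed, the span of the $a_i$ embeds isometrically in $\mathbb R^n$, and composing with the orthogonal projection onto this span increases neither rank nor operator norm. Passing to a subsequence, we can also assume that $a_i\to b_i$ for each $i$. (The $b_i$ need not be distinct.) All limits below are taken as $d\to\infty$ along this subsequence.

Apply Theorem 1 to $B:=\{b_1,\dots,b_n\}$, and put $W(x):=\prod_r|u_r\cdot x|^{w_r}$. Since $\log W(x)-\log\|x\|$ is maximal at $b_i$, its gradient vanishes there:

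$$\sum_{r=1}^Mw_r\frac{u_r}{u_r\cdot b_i}=b_i. \tag{7}$$

Let $\delta:=\varepsilon/(4n)$ and $G_i(z):=\sum_rw_r(u_r\cdot z)^2/(u_r\cdot b_i)^2$. By (6) there are polynomials $h_1,\dots,h_n$ such that, for $\eta=0$,

$$\sup_{z\in\mathbb R^n}\ e^{-\|z\|^2/2}\,\big|h_i(z)e^{-(1-\eta)G_i(z)/2}-1\big|<\delta\qquad(i=1,\dots,n). \tag{8}$$

Let $t\ge1$ bound the degrees of the $h_i$, and let $K$ be as in Lemma 1. Now fix $\eta\in(0,1)$ so small that (8) still holds and $(1-\eta)w_1>nK\eta$. This is possible since $|e^{-(1-\eta)G_i/2}-e^{-G_i/2}|\le\eta G_i/2$ and $h_iG_ie^{-\|z\|^2/2}$ is bounded. Note that the $h_i$, $t$, and $\eta$ do not depend on $d$.

Put $j:=\lfloor\eta d\rfloor$. Choose nonnegative integers $d_1,\dots,d_M$ with sum $d-j$ such that $d_r/d\to(1-\eta)w_r$, and let

$$L:=\prod_{r=1}^M(u_r\cdot x)^{d_r}.$$

The point is that this one product $L$ serves all $n$ powers:

**Claim.** *For each $i$ and all large $d$, there exist a linear form $m_i$ and a $t$-homogeneous polynomial $H_i$ with $\|Lm_i^{j-t}H_i-(a_i\cdot x)^d\|_{\rm o}\le\delta$.*

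Fix $i$ and omit it from the notation. For large $d$, define

$$v_r:=\frac{u_r}{u_r\cdot a}\quad(r=1,\dots,M),\qquad d_0:=j-t,\qquad v_0:=\frac1{d_0}\Big((d-t)a-\sum_{r=1}^Md_rv_r\Big).$$

Then

$$\sum_{r=0}^Md_r=d-t,\qquad\sum_{r=0}^Md_rv_r=(d-t)a,\qquad v_r\cdot a=1\quad(r=0,\dots,M). \tag{9}$$

By (7), $v_0\to\eta^{-1}(b-(1-\eta)b)=b$. In particular all $v_r$ stay bounded. Fix $\rho\in(0,1]$ such that $\rho\|v_r\|\le\frac12$ for all $r$ and all large $d$.

Let $F:=\prod_{r=0}^M(v_r\cdot x)^{d_r}$. This is a scalar multiple of $L\,(v_0\cdot x)^{j-t}$. Let $H$ be the $t$-homogeneous polynomial with $H(a+y)=h(\sqrt d\,y)$ for all $y\perp a$. Then $\|H\|_{\rm o}=O(d^{t/2})$. It suffices to show that

$$\Delta(x):=|F(x)H(x)-(a\cdot x)^d|\le\delta$$

for each unit vector $x$.

First let $x$ be parallel to $a+y$, where $y\perp a$ and $\|y\|\le\rho$. With $z:=\sqrt d\,y$ we have

$$\Delta(x)=(1+\|z\|^2/d)^{-d/2}\,\big|F(a+y)h(z)-1\big|. \tag{10}$$

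By (9), $F(a+y)=\prod_r(1+v_r\cdot y)^{d_r}$ and $\sum_rd_r\,v_r\cdot y=0$. As $0<1+v_r\cdot y\le e^{v_r\cdot y}$, this gives $0<F(a+y)\le1$. Since $\|z\|^2/d\le1$, it follows that

$$\Delta(x)\le e^{-\|z\|^2/4}(|h(z)|+1).$$

This is at most $\delta$ if $\|z\|\ge Z$, for some $Z$ independent of $d$. For $\|z\|\le Z$ we have, uniformly in $z$,

$$\log F(a+y)=-\frac1{2d}\sum_{r=0}^Md_r(v_r\cdot z)^2+O(d^{-1/2})=-\tfrac12(1-\eta)G(z)+o(1).$$

Here the term with $r=0$ disappears because $v_0\cdot z=(v_0-a)\cdot z\to0$. So (8) and (10) give $\Delta(x)\le\delta$ for large $d$.

All other unit vectors $x$ satisfy $|a\cdot x|\le\gamma:=(1+\rho^2)^{-1/2}<1$. The vectors $v_r$ converge, the exponents $d_r/d$ have positive limits, and $W(b)=1$. Hence, uniformly on the unit sphere,

$$|F(x)|^{1/d}\to W(x)^{1-\eta}|b\cdot x|^\eta\le|b\cdot x|^\eta .$$

As $a\to b$, we get $|F(x)|^{1/d}\le\gamma^\eta+o(1)$ for the vectors $x$ under consideration. So

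$$\Delta(x)\le(\gamma^\eta+o(1))^d\,O(d^{t/2})+\gamma^d\to0 .$$

This proves the Claim.

Now put $q:=L\sum_ic_im_i^{j-t}H_i$. By the Claim, $\|p_d-q\|_{\rm o}\le n\delta=\varepsilon/4$. By the choice of $\eta$, we have $d_1\ge nKj$ for large $d$. So by Lemma 1, $q$ is a limit of polynomials of rank at most $2$. This contradicts the choice of $p_d$. ∎

## 4. Lower bounds

We next show that in Theorem 2 the rank cannot be lowered, the degree must be large, and products cannot be replaced by powers. Below, $\pi_V$ is the orthogonal projection onto a subspace $V$, and $e_1,\dots,e_n$ are the standard unit vectors.

**Theorem 3.** *Let $0<\varepsilon<1$ and $d\ge2$.*

1. *If $\varepsilon\le\frac16$ and $d$ is large enough, then $k(d,\varepsilon)\ge2$.*
2. *$k(d,\varepsilon)>1/(9d\varepsilon^2)$. In particular, $k(d,\varepsilon)\le2$ requires $d>\varepsilon^{-2}/18$.*
3. *If $d$ is large enough in terms of $\varepsilon$, then $k_{\rm W}(d,\varepsilon)=\lceil\varepsilon^{-2}\rceil-1$.*

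**Proof.** 1. Let $p:=x_1^d+3d\,x_1^{d-2}x_2^2$. Then $\|p\|^2\to19$, so $\|p\|/6<\frac34$ for large $d$. Consider the arc of points $(\cos\vartheta,\sin\vartheta)$ with $\vartheta=y/\sqrt d$ and $|y|\le\sqrt{5/3}$. On this arc, $p$ tends uniformly to $(1+3y^2)e^{-y^2/2}$. This function is at least $1$ on the arc, equals $1$ in the middle, and equals $6e^{-5/6}>2.6$ at both ends.

So for large $d$, any $q$ with $\|p-q\|_{\rm o}\le\|p\|/6$ is positive on the arc, less than $1.8$ in the middle, and more than $1.8$ at both ends. But if $q$ is a product of linear forms, then $\log|q|$ is concave in $\vartheta$ on each arc without zeros, since $\log|\cos\vartheta|$ is. This is a contradiction.

2. Let $k:=k(d,\varepsilon)$. The polynomial $x_1^d$ shows that $k\ge1$. Let $n:=dk$ and $p:=\sum_{i=1}^nx_i^d$, so that $\|p\|=\sqrt{dk}$. Any $q$ of rank at most $k$ vanishes on a subspace $V\subseteq\mathbb R^n$ of codimension at most $k$. Since $\sum_i\|\pi_Ve_i\|^2\ge n-k$, there exist an index $i$ and a unit vector $x\in V$ with $x_i\ge(1-1/d)^{1/2}$. If $d=2$, then $p(x)=1$. If $d\ge3$, then

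$$p(x)\ge(1-1/d)^{d/2}-d^{-d/2}\ge(2/3)^{3/2}-3^{-3/2}>\tfrac13.$$

Hence $\varepsilon\sqrt{dk}>\frac13$.

3. The upper bound is (1). For the lower bound, let $n:=\lceil\varepsilon^{-2}\rceil-1$ and $p:=\sum_{i=1}^nx_i^d$. Then $\|p\|_{\rm o}=1$ and $\delta:=\varepsilon\|p\|<1$. Suppose that $q$ has Waring rank less than $n$ and that $\|p-q\|_{\rm o}\le\delta$. Then $q=q\circ\pi_U$ for a proper subspace $U$ of $\mathbb R^n$, and $\|\pi_Ue_i\|^2\le1-1/n$ for some $i$. So

$$1-\delta\le q(e_i)=q(\pi_Ue_i)\le(1-1/n)^{d/2}(1+\delta),$$

which fails for large $d$. ∎

Theorems 2 and 3 together give (2).

Finally, consider the norms $\|p\|_{(l)}:=\sup_{\dim V\le l}\|p\circ\pi_V\|$ introduced in [5], of which the operator norm is the case $l=1$. For $l\ge3$, Theorem 2 has no analogue with any fixed rank $k$, even for $\varepsilon=\frac14$. To see this, take three variables, so that $\|\cdot\|_{(l)}$ is the Bombieri norm. Put $D:=\binom{d+2}2$ and $m:=3kd$. The $D$ coefficients of a sum of $k$ products are nonzero polynomials of degree $d$ in $m$ parameters. By Warren's theorem [7], if $D\ge m$, then $D$ such polynomials take at most $(4edD/m)^m$ sign patterns in $\{-1,1\}^D$. For fixed $k$ this number is $2^{o(D)}$.

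For $\xi\in\{-1,1\}^D$, let $p_\xi:=\sum_\alpha\xi_\alpha\binom d\alpha^{1/2}x^\alpha$, so that $\|p_\xi\|^2=D$. Suppose that $\|p_\xi-q\|\le\frac14\|p_\xi\|$ for some $q$ of rank at most $k$. Then all but at most $D/16$ coefficients of $q$ have the sign prescribed by $\xi$. After a small perturbation of the parameters, $\xi$ is therefore within Hamming distance $D/16$ of one of the above patterns. For large $d$ this accounts for fewer than $2^D$ vectors $\xi$.

We do not know what happens for $l=2$, nor whether $d_\varepsilon$ can be taken polynomial in $1/\varepsilon$.
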